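\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.95cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PK}{P_{\cK}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the limit theorems for the skipping sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The skipping sampler of Moriarty, Vogrinc and Zocca modifies random walk Metropolis by prolonging any proposal which falls outside the support of the target. We give a short proof of their two main theorems: the strong law of large numbers, and the comparison with random walk Metropolis in Peskun order, spectral gap and asymptotic variance. The proof computes no proposal density and uses neither the theory of Harris chains nor a variance comparison theorem. The only limit theorems quoted are Birkhoff's and the martingale central limit theorem. The comparison of central limit theorems assumes only convergence in distribution, and covers every integrable function and every initial law.
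\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo algorithm which moves only locally has difficulty crossing gaps in the support of its target. The \textit{skipping sampler} of Moriarty, Vogrinc and Zocca \cite{MVZ} addresses this by continuing a random walk Metropolis (RWM) proposal along a straight line until it meets the support again. This paper gives a simpler proof of the two theorems which justify the method, \cite[Theorems 3.1 and 3.2]{MVZ}, restated below under the same numbers. The setting is as follows.

\begin{assumption}\label{ass:pi}
The target $\pi$ is a probability density on $\RR^d$, and $A:=\{x:\pi(x)>0\}$.
\end{assumption}

\noindent We also write $\pi$ for the associated measure and $\pi(f)$ for the integral of $f$. In \cite{MVZ} the set $A^c$ is required to have positive Lebesgue measure, but the proofs below do not need this.

The argument rests on three observations. First, if accepted moves are sorted by their number of jumps, then each class is reversible on its own and RWM is the first class. Irreducibility and the Peskun ordering follow at once. Second, bounded functions which are asymptotically harmonic are asymptotically constant. This one fact gives ergodicity and removes all dependence on the starting point. Third, for a centred function $f$, a central limit theorem (CLT) with variance at most $\sigma^2$ is equivalent to the inequality
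\begin{equation}\label{eq:key}
2\,|\langle f,h\rangle|^2\quad\le\quad(\sigma^2+\|f\|^2)\,\cE(h)\qquad\text{for all }h\in L^2(\pi),
\end{equation}
where $\cE$ is the Dirichlet form of the chain. Skipping increases $\cE$, so it preserves \eqref{eq:key}.

\subsection{Related work}\label{sec:related}

The proof in \cite{MVZ} begins by constructing the density of the skipping proposal. Irreducibility is then obtained from two lemmas on runs of accepted proposals and the jump chain. Harris recurrence and the strong law are quoted from \cite[Corollary 2]{Tierney94} and \cite[Theorems 10.0.1 and 17.1.7]{MT}, and the comparison of CLTs from \cite[Theorem 6]{ML}.

Comparison theorems of this kind \cite{Peskun,Tierney98,ML,SR} order the limits of normalised variances, whereas the hypothesis in \cite{MVZ} is convergence in distribution. For reversible chains, whether the latter forces finite asymptotic variance was an open problem of H\"aggstr\"om and Rosenthal \cite{HR}, recently solved by Brown, Rosenthal and Zhou \cite[Corollary 3.3]{BRZ}. The shortest complete route to the stated theorems that we know of therefore combines the results above with \cite{BRZ}, the Kipnis--Varadhan theorem \cite{KV}, and \cite[Proposition 17.1.6]{MT} for changing the initial law.

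The closest work to ours is \cite{BRZ}. The characteristic function stopped at a geometric time, which we use in Lemma~\ref{lem:necessary}, and its first-step equation are due to them. They go on to solve the Poisson equation exactly, by means of an operator of Neveu. They then identify the variance through a forward--backward martingale decomposition, uniform integrability and \cite[Theorem 4]{HR}. Their main theorem is more general than is needed here, since it covers non-reversible chains. We avoid all of these later steps by computing the limiting energy of the stopped characteristic function exactly, after which \eqref{eq:key} is the Cauchy--Schwarz inequality.

The other ingredients also have precedents. Path reversal, which is the intuition given in \cite{MVZ}, is used to prove detailed balance for sequential proposals in \cite{PA} and is formalised through involutions in \cite{ALL}. Lemma~\ref{lem:liouville} extends Tierney's argument for harmonic functions \cite{Tierney94} to sequences, using the Hilbert space proof of the mean ergodic theorem. The strong law for Markov chains is derived from Birkhoff's theorem in \cite{AG,Forre}. Lemma~\ref{lem:sufficient} is the CLT of \cite{KV}, which we reprove by the martingale approximation of Gordin and Lif\v{s}ic \cite{GL}. Lemma~\ref{lem:L2} uses the positivity argument of \cite{Baxendale,RU}. The contribution here is the shorter proof as a whole, and in particular the replacement of Harris chain theory and of the exact Poisson solution by Lemmas~\ref{lem:liouville} and~\ref{lem:necessary}.

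Section~\ref{sec:sampler} defines the sampler and decomposes its kernel. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Skipping sampler}\label{sec:sampler}

The sampler is specified by a proposal density $q$ and by the law $\cK$ of a \textit{halting index} $K\in\{1,2,\dots,\infty\}$.

\begin{assumption}\label{ass:q}
The probability density $q$ on $\RR^d$ is even and continuous, and $q(0)>0$.
\end{assumption}

Draw a vector with density $q$ and write it as $R_1\Phi$, with $R_1>0$ and $\Phi$ a unit vector. Given $\Phi=\varphi$, the length $R_1$ has density proportional to $q(r\varphi)r^{d-1}$. Let $R_2,R_3,\dots$ be further draws from this density, so that the $R_k$ are i.i.d.\ given $\Phi$, and let $K\sim\cK$ be independent of all these variables. From the current state $x\in A$ set
\[
Z_0:=x,\qquad Z_k:=x+(R_1+\dots+R_k)\Phi,\qquad T_A:=\inf\{k\ge1:Z_k\in A\}.
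\]
The sampler moves to $Z:=Z_{T_A\wedge K}$ with probability $\alpha(x,Z):=\min\{1,\pi(Z)/\pi(x)\}$, and otherwise stays at $x$. For $Z$ to be defined we need the following condition, which is weaker than the finite mean required in \cite{MVZ}.

\begin{assumption}\label{ass:finite}
For each $x\in A$, the index $T_A\wedge K$ is almost surely finite.
\end{assumption}

The chain never leaves $A$, which we take as its state space. We write $\PK$ for its kernel; this is the chain called $\mathrm{MH}(\pi,q_\cK)$ in \cite{MVZ}. The choice $K\equiv1$ gives RWM, whose kernel we denote by $P$. For $x\in A$ and measurable $B\subseteq A$, the probability of an accepted move into $B$ after exactly $k$ jumps is
\[
J_k(x,B)\quad:=\quad\PP[K\ge k]\;\E\Big[\one_B(Z_k)\,\alpha(x,Z_k)\prod_{0<j<k}\one_{A^c}(Z_j)\Big].
\]
Since $J_1$ does not depend on $\cK$, we have
\begin{equation}\label{eq:split}
P(x,\cdot)=J_1(x,\cdot)+r(x)\,\delta_x,\qquad\qquad \PK(x,\cdot)=\sum_{k\ge1}J_k(x,\cdot)+r_\cK(x)\,\delta_x,
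\end{equation}
where $r(x)$ and $r_\cK(x)$ are the rejection probabilities.

\begin{proposition}\label{prop:J}
For every $k\ge1$:
\begin{enumerate}[(i)]
\item $J_k(x,\cdot)$ is absolutely continuous with respect to $\pi$, for each $x\in A$;
\item the measure $\pi(dx)J_k(x,dy)$ is symmetric.
\end{enumerate}
In particular $P$ and $\PK$ are reversible with respect to $\pi$.
\end{proposition}

\begin{proof}
(i) The direction $\Phi$ has a density on the sphere and, given $\Phi$, the sum $R_1+\dots+R_k$ has a density on $(0,\infty)$. Hence $Z_k$ has a Lebesgue density, and on $A$ the measure $\pi$ has the same null sets as Lebesgue measure.

(ii) As $q$ is even, $(\Phi,R_1,\dots,R_k)$ has the same law as $(-\Phi,R_k,\dots,R_1)$. Let $Z_0=x$ be distributed according to Lebesgue measure on $\RR^d$. By translation invariance the endpoint $Z_k$ is then also Lebesgue distributed, independently of the jumps. So the path $(Z_0,\dots,Z_k)$ and its reversal induce the same measure. For measurable $F\ge0$,
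\[
\iint F(x,y)\,\pi(dx)J_k(x,dy)\quad=\quad\PP[K\ge k]\int_{\RR^d}\E\Big[F(Z_0,Z_k)\min\{\pi(Z_0),\pi(Z_k)\}\prod_{0<j<k}\one_{A^c}(Z_j)\Big]dx .
\]
Reversing the path exchanges the arguments of $F$ and leaves the other factors unchanged.
\end{proof}

\section{Theoretical results}\label{sec:results}

Let $M$ be either of the two kernels, and let $\PP_\mu$ be the law of its chain $(X_n)_{n\ge0}$ when $X_0\sim\mu$, with $\PP_x:=\PP_{\delta_x}$. The kernel is \textit{$\pi$-irreducible} if, from every $x\in A$, the chain visits each set $D\subseteq A$ with $\pi(D)>0$ at some time $n\ge1$ with positive probability. It is \textit{Harris recurrent} if these probabilities all equal one. Functions $f$ are measurable and real-valued on $A$.

\begin{theorem}[SLLN]\label{thm:SLLN}
If $P$ is $\pi$-irreducible, then $\PK$ is $\pi$-irreducible and Harris recurrent. Moreover, for every $x\in A$ and every $\pi$-integrable $f$, the skipping sampler started at $x$ satisfies
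\[
\frac1n\sum_{j=0}^nf(X_j)\quad\longrightarrow\quad\pi(f)\qquad\text{almost surely.}
\]
\end{theorem}

We work in complex $L^2(\pi)$, with inner product $\langle g,h\rangle=\pi(g\bar h)$ and norm $\|\cdot\|$. By reversibility $M$ is a self-adjoint contraction, with \textit{Dirichlet form}
\begin{equation}\label{eq:dirichlet}
\cE_M(g)\quad:=\quad\langle(I-M)g,g\rangle\quad=\quad\tfrac12\,\E_\pi|g(X_1)-g(X_0)|^2 .
\end{equation}
Its \textit{spectral gap} is the infimum of $\cE_M(g)$ over $\pi(g)=0$, $\|g\|=1$. We say that $f$ \textit{satisfies the CLT with variance $\sigma^2\in[0,\infty)$} if
\begin{equation}\label{eq:CLT}
\sqrt n\,\Big(\frac1n\sum_{j=0}^nf(X_j)-\pi(f)\Big)\quad\Longrightarrow\quad N(0,\sigma^2),
\end{equation}
where $\Rightarrow$ denotes convergence in distribution. No convergence of moments is assumed.

\begin{theorem}\label{thm:CLT}
Let $P$ be $\pi$-irreducible.
\begin{enumerate}[(i)]
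\item $\langle\PK g,g\rangle\le\langle Pg,g\rangle$ for all $g\in L^2(\pi)$.
\item The spectral gap of $\PK$ is at least that of $P$. In particular it is positive whenever that of $P$ is.
\item Suppose that a $\pi$-integrable $f$ satisfies the CLT for $P$ with variance $\sigma^2$, for some initial law on $A$. Then there is $\sigma_\cK^2\le\sigma^2$ such that $f$ satisfies the CLT for $\PK$ with variance $\sigma_\cK^2$, for every initial law on $A$.
\end{enumerate}
\end{theorem}

In \cite{MVZ} this theorem is set in $L^2(\pi)$, but part (iii) specifies neither the integrability of $f$ nor the initial law. The statement above covers each reading. A reader who takes $f\in L^2(\pi)$ may omit Section~\ref{sec:L2}, which is the only place where the continuity of $q$ and the condition $q(0)>0$ are used.

Three standard theorems are quoted in the proofs.
\begin{itemize}
\item \textit{Birkhoff's theorem.} The averages of a stationary, ergodic, integrable sequence converge almost surely to its mean.
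\item \textit{The martingale CLT} \cite{Billingsley}. If $(D_k)$ is a stationary, ergodic sequence of real square-integrable martingale differences, then $n^{-1/2}\sum_{k=1}^nD_k\Rightarrow N(0,\E D_1^2)$.
\item \textit{The spectral theorem.} A self-adjoint contraction $M$ has a bounded Borel functional calculus, and each vector $f$ has a finite spectral measure $\nu$ on the spectrum of $M$, with $\langle\psi(M)f,f\rangle=\int\psi\,d\nu$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

Throughout, $S_n(f):=\sum_{j=0}^{n-1}f(X_j)$, abbreviated to $S_n$ when $f$ is fixed.

\subsection{Proof of Theorem~\ref{thm:SLLN}}

\begin{lemma}\label{lem:liouville}
Let $M\in\{P,\PK\}$ be $\pi$-irreducible. If $h_n:A\to\mathbb C$ are measurable, $|h_n|\le1$, and $(I-M)h_n\to0$ at every point of $A$, then $h_n(x)-\pi(h_n)\to0$ for every $x\in A$.
\end{lemma}

\begin{proof}
If $g\in L^2(\pi)$ is real and $Mg=g$, then \eqref{eq:dirichlet} gives $g(X_n)=g(X_0)$ for all $n$, $\PP_\pi$-almost surely. By irreducibility the sets $\{g\le a\}$ and $\{g>a\}$ cannot both have positive measure, so $g$ is constant. Since $I-M$ is self-adjoint, the functions $\phi=a+(I-M)g$, with $a\in\mathbb C$ and $g\in L^2(\pi)$, are therefore dense in $L^2(\pi)$ and hence in $L^1(\pi)$.

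Put $u_n:=h_n-\pi(h_n)$. For such $\phi$ we have $\pi(u_n\phi)=\pi\big(g\,(I-M)h_n\big)\to0$ by dominated convergence. As $|u_n|\le2$, it follows that $\pi(u_n\phi)\to0$ for every $\phi\in L^1(\pi)$.

Now fix $x$. By \eqref{eq:split} and Proposition~\ref{prop:J}(i), $M(x,\cdot)=\phi\,\pi+(1-\pi(\phi))\,\delta_x$ for some non-negative $\phi\in L^1(\pi)$. Here $\pi(\phi)>0$, since an irreducible chain must be able to leave $x$. Finally,
\[
\pi(\phi)\,u_n(x)\quad=\quad(I-M)h_n(x)+\pi(u_n\phi)\quad\longrightarrow\quad0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SLLN}]
By \eqref{eq:split}, $P\le I+\PK$ as kernels. Let $x\in A$ and $\pi(D)>0$. Removing a point, we may assume $x\notin D$. For some $n$,
\[
0\quad<\quad P^n(x,D)\quad\le\quad(I+\PK)^n(x,D)\quad=\quad\sum_{j=1}^n\binom nj\PK^j(x,D),
\]
so $\PK$ is $\pi$-irreducible.

Let $G$ be a shift-invariant event for the skipping sampler. Then $h(x):=\PP_x(G)$ satisfies $\PK h=h$, and Lemma~\ref{lem:liouville} with $h_n=h$ gives $\PP_x(G)=\PP_\pi(G)$ for all $x\in A$. Thus $\PP_\pi(G\mid X_0,\dots,X_n)=h(X_n)=\PP_\pi(G)$ for all $n$, so $G$ is independent of itself and the stationary chain is ergodic. By Birkhoff's theorem the invariant event $G=\{S_n(f)/n\to\pi(f)\}$ has probability one under $\PP_\pi$, and hence under every $\PP_x$. This is the strong law, and taking $f=\one_D$ gives Harris recurrence.
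\end{proof}

\subsection{Proof of Theorem~\ref{thm:CLT}}

The next two lemmas are the two directions of the criterion \eqref{eq:key}. In both, $P$ is $\pi$-irreducible, $f\in L^2(\pi)$ and $\pi(f)=0$.

\begin{lemma}\label{lem:necessary}
If RWM with some initial law $\mu$ satisfies $S_n/\sqrt n\Rightarrow N(0,\sigma^2)$, then \eqref{eq:key} holds with $\cE=\cE_P$.
\end{lemma}

\begin{proof}
For $0<\theta<1$ let $w(x):=\theta^2\sum_{n\ge0}(1-\theta^2)^n\,\E_xe^{i\theta S_n}$. All limits below are as $\theta\downarrow0$. We have $|w|\le1$ and, by the Markov property,
\begin{equation}\label{eq:w}
w-\theta^2=(1-\theta^2)\,e^{i\theta f}Pw,\qquad\text{that is,}\qquad(I-P)w=(e^{i\theta f}-1)Pw+\theta^2\big(1-e^{i\theta f}Pw\big).
\end{equation}
Writing $n=\lfloor t/\theta^2\rfloor$, the hypothesis and dominated convergence give
\[
\mu(w)\quad=\quad\int_0^\infty(1-\theta^2)^n\,\E_\mu e^{i\theta S_n}\,dt\quad\longrightarrow\quad\int_0^\infty e^{-t}e^{-\sigma^2t/2}\,dt\quad=\quad\frac2{2+\sigma^2}\quad=:\quad c .
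\]
By \eqref{eq:w}, $(I-P)w\to0$ pointwise, so $w-\pi(w)\to0$ pointwise by Lemma~\ref{lem:liouville}. Integrating against $\mu$ shows that $\pi(w)\to c$. Hence $w\to c$ and $Pw\to c$ pointwise.

Put $g:=w/(ic\theta)$. The second identity in \eqref{eq:w} gives
\begin{equation}\label{eq:lim1}
(I-P)g\longrightarrow f\quad\text{pointwise},\qquad|(I-P)g|\le(|f|+2)/c .
\end{equation}
Taking squared norms in the first identity gives $\|w\|^2-\|Pw\|^2=2\theta^2\big(\operatorname{Re}\pi(w)-\|Pw\|^2\big)+O(\theta^4)$, whence
\begin{equation}\label{eq:lim2}
\|g\|^2-\|Pg\|^2\quad\longrightarrow\quad\frac{2(c-c^2)}{c^2}\quad=\quad\sigma^2 .
\end{equation}
Since $f\in L^2(\pi)$, the convergence in \eqref{eq:lim1} also holds in $L^2(\pi)$. Therefore
\[
2\,\cE_P(g)\quad=\quad\|g\|^2-\|Pg\|^2+\|(I-P)g\|^2\quad\longrightarrow\quad\sigma^2+\|f\|^2,
\]
and \eqref{eq:key} is the limit of the Cauchy--Schwarz inequality $2\,|\langle(I-P)g,h\rangle|^2\le2\,\cE_P(g)\,\cE_P(h)$.
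\end{proof}

\begin{lemma}\label{lem:sufficient}
If \eqref{eq:key} holds with $\cE=\cE_{\PK}$, then there is $v\le\sigma^2$ such that the skipping sampler satisfies $S_n/\sqrt n\Rightarrow N(0,v)$ for every initial law.
\end{lemma}

\begin{proof}
Write $M=\PK$ and let $\nu$ be the spectral measure of $f$. Taking $h=\one_{\{1\}}(M)f$ in \eqref{eq:key} shows that $\nu(\{1\})=0$. For $0<\delta<1$ let $\psi(t):=(1-t)^{-1}$ for $t\le1-\delta$, let $\psi(t):=0$ otherwise, and put $g:=\psi(M)f$. Then $\langle f,g\rangle=\cE_M(g)=\int\psi\,d\nu$, so \eqref{eq:key} with $h=g$ gives $2\int\psi\,d\nu\le\sigma^2+\|f\|^2$. By monotone convergence, as $\delta\downarrow0$,
\[
v_\delta:=\int_{[-1,1-\delta]}\frac{1+t}{1-t}\,\nu(dt)\quad\uparrow\quad v:=\int\frac{1+t}{1-t}\,\nu(dt)\quad=\quad2\int\frac{\nu(dt)}{1-t}-\|f\|^2\quad\le\quad\sigma^2 .
\]
Start the chain from $\pi$. With $f_\delta:=f-(I-M)g$,
\[
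S_n(f)\quad=\quad\sum_{k=1}^n\big(g(X_k)-Mg(X_{k-1})\big)\;+\;g(X_0)-g(X_n)\;+\;S_n(f_\delta).
\]
The summands are stationary martingale differences with variance $\|g\|^2-\|Mg\|^2=v_\delta$, and they are ergodic by the proof of Theorem~\ref{thm:SLLN}. The term $g(X_0)-g(X_n)$ is bounded in $L^2$. For the last term,
\[
\E_\pi S_n(f_\delta)^2\quad=\quad\int_{(1-\delta,1)}\sum_{j,k=0}^{n-1}t^{|j-k|}\,\nu(dt)\quad\le\quad n\int_{(1-\delta,1)}\frac{1+t}{1-t}\,\nu(dt)\quad=\quad n\,(v-v_\delta).
\]
Fix $s\in\RR$ and set $h_n(x):=\E_xe^{isS_n(f)/\sqrt n}$. The martingale CLT now gives $\limsup_n|\pi(h_n)-e^{-v_\delta s^2/2}|\le|s|\sqrt{v-v_\delta}$. Letting $\delta\downarrow0$ yields $\pi(h_n)\to e^{-vs^2/2}$.

To change the initial law, note that by the Markov property
\[
|(I-M)h_n(x)|\quad\le\quad\E_x\min\big\{2,\;|s|\,|f(X_n)-f(X_0)|/\sqrt n\big\}.
\]
This tends to zero, because the strong law for $f^2$ implies $f(X_n)^2/n\to0$ almost surely under $\PP_x$. By Lemma~\ref{lem:liouville}, $h_n(x)\to e^{-vs^2/2}$ for every $x\in A$. Integrating over the initial law completes the proof.
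\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
By \eqref{eq:split} and \eqref{eq:dirichlet},
\[
\cE_{\PK}(g)-\cE_P(g)\quad=\quad\frac12\sum_{k\ge2}\iint|g(y)-g(x)|^2\,\pi(dx)J_k(x,dy)\quad\ge\quad0 .
\]
This is (i), and (ii) follows by taking infima.

For (iii), observe that the left side of \eqref{eq:CLT} equals $\big(S_{n+1}(f-\pi(f))+\pi(f)\big)/\sqrt n$. We may therefore assume $\pi(f)=0$ and replace it by $S_n/\sqrt n$. Either by assumption or by Lemma~\ref{lem:L2} below, $f\in L^2(\pi)$. Lemma~\ref{lem:necessary} gives \eqref{eq:key} for $\cE_P$, hence for the larger form $\cE_{\PK}$, and Lemma~\ref{lem:sufficient} applies.
\end{proof}

\subsection{Square integrability is automatic}\label{sec:L2}

\begin{lemma}\label{lem:L2}
If RWM is $\pi$-irreducible and $S_n(f)/\sqrt n\Rightarrow N(0,\sigma^2)$ for some initial law, then $f\in L^2(\pi)$.
\end{lemma}

\begin{proof}
Let $u$ be the uniform density on a small ball about the origin and let $q_1:=u*u$. By Assumption~\ref{ass:q}, if the ball is small enough then $q=\eta q_1+(1-\eta)q_2$ for some $\eta\in(0,1)$ and some even probability density $q_2$. Accordingly $P=\eta Q_1+(1-\eta)Q_2$, where $Q_j$ is the RWM kernel with proposal $q_j$. Discarding the rejection term, for $h\in L^2(\pi)$ we have
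\[
\langle Q_1h,h\rangle\;\ge\;\iint h(y)\overline{h(x)}\min\{\pi(x),\pi(y)\}\,q_1(y-x)\,dx\,dy\;=\;\int_0^\infty\!\!\int_{\RR^d}\Big|\int_{\{\pi>t\}}h(x)u(x-z)\,dx\Big|^2dz\,dt\;\ge\;0 .
\]
Since $Q_2$ is a self-adjoint contraction, the spectrum of $P$ lies in $[\eta-1,1]$. On this interval $1-t^2\ge\frac\eta2(1-t)^2$, so
\[
\|g\|^2-\|Pg\|^2\quad\ge\quad\tfrac\eta2\,\|(I-P)g\|^2\qquad\text{for all }g\in L^2(\pi).
\]
The limits \eqref{eq:lim1} and \eqref{eq:lim2} were derived without using any integrability of $f$. Fatou's lemma therefore gives $\eta\,\pi(f^2)\le2\sigma^2$.
\end{proof}

\end{document}
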